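\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Obj}{\mathcal{L}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sig}{sig}

\title{Calibration Regularized Training of a Fixed Analytic Network\\ Needs Exponentially Many Samples in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

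\begin{abstract}
Trainable calibration methods aim to minimize the risk plus a multiple of the $L_p$ canonical calibration error over a fixed architecture. We study how many samples are needed to minimize this objective to accuracy $\varepsilon$ when the distribution of the labels is arbitrary. Take any real-analytic network with bounded weights, a linear softmax head for $K$ classes, and at least $K$ functionally independent features. We prove that every method that returns weights for this network needs $\exp(\Omega(\varepsilon^{-\max\{p,2\}}))$ samples in the worst case. This holds even if the input distribution is known and some choice of weights is perfectly calibrated. Conversely, if the features are uniformly Lipschitz and have a uniformly bounded density, the objective can be learned by minimizing a kernel estimate and then perturbing the head by noise of log-uniform magnitude. Both results apply to multinomial logistic regression and to analytic invertible residual networks with at least $K$ inputs. There the sample complexity is $\exp(\Theta(\varepsilon^{-2}))$ for $p=1$, and for $p>1$ the exponent is determined up to a factor $\log(1/\varepsilon)$. Without a density, no method is consistent for all distributions, already for logistic regression in the plane. Post-hoc binning, which leaves the architecture, reaches the same objective value with polynomially many samples.
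\end{abstract}

\section{Introduction}

A probabilistic classifier $f$ is canonically calibrated if, given its whole predicted vector, the label is distributed according to that vector \citep{vaicenavicius}. Neural networks often fail even weaker versions of this requirement \citep{guo}. There are two kinds of remedy. Post-hoc methods attach a new map to a trained model. Trainable methods keep the architecture and change its weights.

Popordanoska, Sayer and Blaschko \citep{popordanoska} give the second approach a precise target:
\begin{equation}\label{eq:objective}
\min_{f\in\F}\ \Obj_P(f),\qquad \Obj_P(f)=\Risk(f)+\lambda\,\CE_p(f),
\end{equation}
where $\CE_p$ is the true $L_p$ canonical calibration error under the data distribution $P$. They construct a differentiable kernel estimator of $\CE_p$, study its consistency for a fixed $f$, and train with it. Consistency for each fixed $f$ does not imply that training solves \eqref{eq:objective}. The optimizer may select a classifier whose miscalibration occurs at a scale below the bandwidth. The known hardness of estimating $\CE_p$ does not settle the matter either, since a learner could avoid the classifiers that it cannot evaluate.

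We show that, when the features have a bounded density, \emph{a learner can avoid those classifiers, but needs exponentially many samples to do so}. Table~\ref{tab:summary} states the outcome for logistic regression.

The exponent has a simple explanation. An oscillation of the label probabilities at frequency $R$ affects the calibration error only of classifiers whose level sets are aligned with it to within an angle of about $1/R$. A bounded function has room for about $\varepsilon^{-2}$ orthogonal oscillations of amplitude $\varepsilon$. With one oscillation per octave, they can spoil all nearly optimal classifiers outside a window of width $\exp(-\varepsilon^{-2})$, and the window is then hard to find. In the other direction, among many more than $\varepsilon^{-2}$ octaves, most carry little energy. A perturbation of the weights at such a scale removes the finer oscillations and preserves the coarser ones.

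\begin{table}[t]
\centering
\caption{Worst-case number of samples needed to come within $\varepsilon$ of the optimum of \eqref{eq:objective}, for $p=1$ and binary logistic regression with bounded weights on a square.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Output & Input distribution & Samples & Result\\
\midrule
Member of $\F$ & bounded density & $\exp(\Theta(\varepsilon^{-2}))$ & Corollary~\ref{cor:sharp}\\
Member of $\F$ & arbitrary & no consistent method & Theorem~\ref{thm:impossible}\\
Binned member of $\F$ & arbitrary & $\mathrm{poly}(1/\varepsilon)$ & Proposition~\ref{prop:posthoc} (standard)\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions.
1.~For networks with bounded weights and at least $K$ Lipschitz features of bounded joint density, we give a learner for \eqref{eq:objective} that converges uniformly over all label distributions (Theorem~\ref{thm:upper}).
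2.~We prove an exponential lower bound for every learner and every fixed analytic network with bounded weights and $K$ functionally independent features (Theorem~\ref{thm:lower}). Where both theorems apply, the exponents agree up to a constant factor for $p=1$ and up to a logarithmic factor for $p>1$.
3.~We show that consistency is impossible for logistic regression if the inputs need not have a density (Theorem~\ref{thm:impossible}).

\section{Related Work}

\textbf{Post-hoc calibration strategies} have strong finite-sample guarantees when they discretize their output \citep{zadrozny,kumar2019,gupta,bairaktari}. Recent work determines polynomial sample complexities for multicalibration and calibrated multiaccuracy \citep{collina,lu}. In these results the output is not required to lie in a prescribed architecture.

\textbf{Trainable calibration strategies} add a differentiable penalty to the loss \citep{kumar2018,popordanoska}. The closest positive results that we know concern weaker penalties or assume regularity of the labels. B{\l}asiok et al.\ \citep{blasiok2023} relate local optimality of a proper loss to smooth calibration. The preprint \citep{cep} proves consistency of penalized logistic regression in a correctly specified model, with a penalty defined by a finite-dimensional recalibration family. The generalization bounds of \citep{futami,fujisawa} reach the true calibration error through a Lipschitz assumption on $\E[y\mid f(x)]$. To our knowledge, the sample complexity of \eqref{eq:objective} for arbitrary labels was not known, even for logistic regression.

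\textbf{Estimation of the calibration error} of a given classifier is impossible without assumptions \citep{gupta,lee,chatterjee}. Even testing distance to canonical calibration needs a number of samples exponential in $K$ \citep{gopalan}. Our lower bound is exponential in the accuracy, holds for $K=2$, and allows the learner to choose the classifier. It uses the random-sign and birthday argument of those works at its finest scales. Existing estimators include kernel methods \citep{zhang,popordanoska,smoothece} and variational methods \citep{berta}. Ciosek et al.\ \citep{ciosek} obtain regularity by adding fresh noise to every prediction. That produces a randomized classifier outside $\F$, whereas our output is a deterministic member of $\F$.

\textbf{Analytic tools.} Averaging the Fourier transform of a projection over directions goes back to Kaufman \citep{kaufman}. Averaging entropy over scales is a standard device in projection theory \citep{hochman}. The lower bound uses the bounded Riesz products of Salem and Zygmund \citep{salem} and a Bernstein inequality for analytic families of the kind studied in \citep{francoise}. Theorem~\ref{thm:impossible} uses the classical fact that thin random sets satisfy no additive relations \citep{kahane}. We prove the versions that we need.

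\section{Methods}

Let $x\in\mathcal X=[-1,1]^D$ and let $y\in\{e_1,\dots,e_K\}$ be a one-hot label, with joint law $P$. Fix $K\ge2$, $p\in[1,\infty)$ and $\lambda>0$, and put
\[
d=K-1,\qquad \bar p=\max\{p,2\}.
\]
For logits $z\in\R^d$, let $S(z)=\operatorname{softmax}(z,0)$. This map is injective. Let $\Phi$ be a set of $L$-Lipschitz feature maps from $\mathcal X$ to the unit ball of $\R^{D'}$, where $D'\ge K$. For a fixed $B>0$, the architecture is
\[
\F=\bigl\{f=S(W\phi+b):\ \phi\in\Phi,\ \|W\|_{\mathrm{op}}\le B,\ |b|\le B\bigr\}.
\]
Multinomial logistic regression is the case $\Phi=\{x\mapsto x/\sqrt D\}$. The risk is the cross-entropy, $\Risk(f)=-\E\langle y,\log f(x)\rangle$.

\begin{definition}[Calibration error and regret]
The $L_p$ canonical calibration error is
\[
\CE_p(f)=\bigl(\E\,\|\E[y\mid f(x)]-f(x)\|_p^p\bigr)^{1/p}.
\]
A \emph{learner} is a measurable, possibly randomized rule that maps $n$ i.i.d.\ observations from $P$ to a classifier $\hat f\in\F$. Its \emph{regret} is $\Obj_P(\hat f)-\inf_{f\in\F}\Obj_P(f)$.
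\end{definition}

Let $\mathcal P_M$ be the set of laws $P$ under which $\phi(x)$ has a Lebesgue density bounded by $M$ for every $\phi\in\Phi$. This places no restriction on the law of $y$ given $x$. Throughout, $c$ and $C$ are positive constants that may change between occurrences. They may depend on $\F,p,\lambda,M$, but not on $n$, $P$ or $f$.

\paragraph{A kernel estimate of the objective}
For $f=S(W\phi+b)$, write $W=UV$, where $V$ has $r=\operatorname{rank}W$ orthonormal rows and $U$ is injective. Put $s=V\phi(x)\in\R^r$. Then $s$ and $f(x)$ generate the same $\sigma$-field. For a bandwidth $h>0$ and an independent standard Gaussian vector $Z\in\R^r$, define
\[
\CE_{p,h}(f;P)=\bigl(\E\,\|\E[y-f(x)\mid s+hZ]\|_p^p\bigr)^{1/p}.
\]
Let $P_n$ be the empirical law and $k_h$ the density of $hZ$. Then
\begin{equation}\label{eq:kernel}
\CE_{p,h}(f;P_n)^p=\int\frac{\bigl\|\frac1n\sum_i k_h(z-s_i)(y_i-f(x_i))\bigr\|_p^p}{\bigl(\frac1n\sum_i k_h(z-s_i)\bigr)^{p-1}}\,dz .
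\end{equation}
This is a multiclass version of the residual smoothing in \citep{smoothece}. We use a Gaussian kernel for its semigroup property. If $r=0$, the conditioning is trivial and $\CE_{p,h}=\CE_p$.

\begin{proposition}\label{prop:kernel}
The quantity $\CE_{p,h}(f;P)$ is nonincreasing in $h$ and is at most $\CE_p(f)$. For $h=n^{-1/(2D+4)}$ and every $P$,
\[
\E\sup_{f\in\F}\bigl|\CE_{p,h}(f;P_n)-\CE_{p,h}(f;P)\bigr|\le Ch^{1/p},\qquad
\E\sup_{f\in\F}\bigl|\Risk_n(f)-\Risk(f)\bigr|\le Ch^2,
\]
where $\Risk_n$ is the empirical risk.
\end{proposition}

\begin{proof}
Increasing $h$ adds independent noise to the conditioning variable, so the first two claims follow from the conditional Jensen inequality.

Rounding $x$ to a grid of mesh $\delta$ bounds the expected Wasserstein distance $\E W_1(P_n,P)$ by $C(\delta+\sqrt{\delta^{-D}/n})$. With $\delta=h^2$ this is $Ch^2$. The loss is Lipschitz in $(x,y)$ uniformly over $\F$, which gives the bound on the risk.

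The function $(m,q)\mapsto\|m\|_p^p/q^{p-1}$ is Lipschitz on the cone $\{\|m\|_p\le2q\}$. The map $(x,y)\mapsto(y-f(x),1)\,k_h(\cdot-s)$ is $(C/h)$-Lipschitz into $L^1(\R^r)$. By \eqref{eq:kernel} and its population version, the $p$-th powers of the two errors differ by at most $(C/h)W_1(P_n,P)$ for every $f$. Taking $p$-th roots and applying Jensen's inequality finishes the proof.
\end{proof}

\paragraph{Training and tilting}
Since $r\le d<D'$, there is a unit vector $v$ orthogonal to the rows of $V$. Put $t=\langle v,\phi(x)\rangle\in[-1,1]$. For $a\in\R^r$, define the \emph{tilted} classifier
\[
f_a=S\Bigl(\frac{U(s+at)}{1+|a|}+b\Bigr).
\]
Its weight matrix $U(V+av^\top)/(1+|a|)$ has norm at most $B$, so $f_a\in\F$. With $h=n^{-1/(2D+4)}$, our learner has two steps.
\begin{enumerate}
\item Choose $f\in\F$ that minimizes $\Risk_n(f)+\lambda\CE_{p,h}(f;P_n)$ to within $1/n$.
\item Draw $\sigma\in[h,\sqrt h]$ with $\log\sigma$ uniformly distributed, draw $a\sim N(0,\sigma^2I_r)$, and return $\hat f=f_a$.
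\end{enumerate}
For each rank, the objective in step 1 is continuous on a separable set of parameters $(\phi,U,V,b)$, so the choice can be made measurably.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $n\ge16$ and every $P\in\mathcal P_M$, this learner satisfies
\[
\E\,\Obj_P(\hat f)-\inf_{f\in\F}\Obj_P(f)\le
\begin{cases}
C(\log n)^{-1/2}, & p=1,\\[2pt]
C(\log\log n/\log n)^{1/\bar p}, & p>1.
\end{cases}
\]
\end{theorem}

The main step bounds the true error after tilting by the smoothed error before tilting.

\begin{proposition}\label{prop:tilt}
Let $P\in\mathcal P_M$, $f\in\F$ and $T=\frac12\log(1/h)\ge2$. For $a$ drawn as in step 2,
\[
\E_a\CE_p(f_a)\le\CE_{p,h}(f;P)+
\begin{cases}
CT^{-1/2}, & p=1,\\
C(\log T/T)^{1/\bar p}, & p>1.
\end{cases}
\]
\end{proposition}

\begin{proof}
The case $r=0$ is immediate, so let $r\ge1$. Let $\nu$ be the density of $(s,t,y)$. Integrals and norms below include a sum over labels. Since $P\in\mathcal P_M$, we have $\nu\le C$ and hence $\|\nu\|_2^2\le C$. Let $\nu_\tau$ be the density of $(s+\tau Z,t,y)$, with $\nu_0=\nu$. Define
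\[
\Pi_ag(z,y)=\int g(z-at,t,y)\,dt .
\]
Then $\Pi_a\nu_\tau$ is the density of $(s+at+\tau Z,y)$.

\emph{Reduction to a distance between laws.}
Put $\Psi(z)=S(Uz+b)$. For a density $\pi$ of a pair $(z,y)$, let
\[
\mathcal E(\pi)=\bigl(\E_\pi\|\E_\pi[y\mid z]-\Psi(z)\|_p^p\bigr)^{1/p}.
\]
The classifier $f_a$ is a function of $s+at$ and is within $C|a|$ of $\Psi(s+at)$. Also $f=\Psi(s)$, and $\Psi$ is Lipschitz. Jensen's inequality and Proposition~\ref{prop:kernel} therefore give
\begin{equation}\label{eq:reduce}
\CE_p(f_a)\le\mathcal E(\Pi_a\nu)+C|a|,\qquad
\mathcal E(\Pi_0\nu_\tau)\le\CE_{p,h}(f;P)+C\tau\quad(\tau\ge h).
\end{equation}
Write $\Hel(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2$. Lemma~\ref{lem:hellinger} shows that
\begin{equation}\label{eq:continuity}
|\mathcal E(\pi)-\mathcal E(\pi')|\le C\,\Hel(\pi,\pi')^{2/\bar p},
\qquad\text{and}\qquad
|\mathcal E(\pi)-\mathcal E(\pi')|\le2\|\pi-\pi'\|_1\ \text{ if }p=1 .
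\end{equation}
Set $\Lambda=T^2$. We only use $\tau\le\Lambda\sigma\le T^2e^{-T}<1$. Since $|s|\le1$, Markov's inequality shows that each such law $\Pi_a\nu_\tau$ or $\Pi_0\nu_\tau$ has expected mass at most $C\Lambda^2h\le C/T$ outside $\{|z|\le2\}$. For any two of them, Cauchy--Schwarz gives
\begin{equation}\label{eq:l1l2}
\E\|\pi-\pi'\|_1\le C\bigl(\E\|\pi-\pi'\|_2^2\bigr)^{1/2}+C/T .
\end{equation}

\emph{Fourier estimates.}
Fix a label and let $\tilde\nu(\omega,t)$ be the Fourier transform of $\nu$ in $s$. Put
\[
G_\omega(\eta)=\int_{-1}^1\tilde\nu(\omega,t)e^{-\ii\eta t}\,dt,\qquad
N_\omega^2=\int_{-1}^1|\tilde\nu(\omega,t)|^2\,dt .
\]
The Fourier transform of $\Pi_a\nu_\tau$ is $e^{-\tau^2|\omega|^2/2}G_\omega(a\cdot\omega)$, and $\int N_\omega^2\,d\omega\le C$ by Plancherel's theorem. Given $\sigma$, the variable $a\cdot\omega$ is Gaussian with standard deviation $u=\sigma|\omega|$. Conditionally on $\sigma$,
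\begin{equation}\label{eq:fourier}
|G_\omega|^2\le2N_\omega^2,\qquad
\E|G_\omega(a\cdot\omega)-G_\omega(0)|^2\le u^2N_\omega^2,\qquad
\E|G_\omega(a\cdot\omega)|^2\le\frac{\sqrt{2\pi}}{u}N_\omega^2 .
\end{equation}
The first two bounds follow from Cauchy--Schwarz in $t$. The third follows from $\int|G_\omega|^2=2\pi N_\omega^2$ and the bound $1/(u\sqrt{2\pi})$ on the Gaussian density.

\emph{The case $p=1$.}
By \eqref{eq:fourier},
\[
\E|G_\omega(a\cdot\omega)-e^{-u^2/2}G_\omega(0)|^2\le CN_\omega^2\min\{u^2,1/u\}.
\]
The density of $\sigma$ is $1/(T\sigma)$ on its support, and $\int_0^\infty\min\{u^2,1/u\}\,du/u$ is finite. Integrating over $\sigma$ and $\omega$ gives
\[
\E\|\Pi_a\nu-\Pi_0\nu_\sigma\|_2^2\le C/T .
\]
The claim follows from \eqref{eq:reduce}--\eqref{eq:l1l2}.

\emph{The case $p>1$.}
We pass from $\Pi_a\nu$ to $\Pi_0\nu_{\Lambda\sigma}$ in three steps. For the first and the last, \eqref{eq:fourier} gives, for every $\sigma$,
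\begin{align*}
\E\|\Pi_a\nu-\Pi_a\nu_{\sigma/\Lambda}\|_2^2&\le C\sup_{u>0}\frac{\min\{1,u^2/\Lambda^2\}^2}{u}\le\frac C\Lambda,\\
\E\|\Pi_a\nu_{\Lambda\sigma}-\Pi_0\nu_{\Lambda\sigma}\|_2^2&\le C\sup_{u>0}u^2e^{-\Lambda^2u^2}\le\frac C{\Lambda^2}.
\end{align*}
By \eqref{eq:l1l2} and $\Hel^2\le\|\cdot\|_1$, each of these steps has $\E\Hel^2\le C/T$.

For the middle step, let $e(\tau)=\int\nu_\tau\log\nu_\tau$. This function is nonincreasing by Jensen's inequality. It is bounded above because $\nu_\tau\le C$. It is bounded below on $(0,1]$ because $\nu_\tau$ has bounded second moments. For $0<\tau<\tau'\le1$, let $\mathsf P$ be Gaussian convolution in $s$ with variance $(\tau'^2-\tau^2)/2$, so that $\mathsf P^2\nu_\tau=\nu_{\tau'}$. The symmetry of $\mathsf P$ and Jensen's inequality give
\[
e(\tau')\le\int\mathsf P\nu_\tau\log\mathsf P\nu_\tau=\int\nu_\tau\,\mathsf P(\log\mathsf P\nu_\tau)\le\int\nu_\tau\log\nu_{\tau'} .
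\]
Thus $\KL(\nu_\tau\|\nu_{\tau'})\le e(\tau)-e(\tau')$. By $\Hel^2\le\KL$ and data processing,
\[
\Hel^2(\Pi_a\nu_{\sigma/\Lambda},\Pi_a\nu_{\Lambda\sigma})\le e(\sigma/\Lambda)-e(\Lambda\sigma).
\]
When we integrate the right side over $\log\sigma$, everything cancels except two intervals of length $2\log\Lambda$. Its expectation is therefore at most $C\log\Lambda/T$. The triangle inequality gives $\E\Hel^2(\Pi_a\nu,\Pi_0\nu_{\Lambda\sigma})\le C\log T/T$. We conclude by \eqref{eq:reduce}, \eqref{eq:continuity} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The objective is bounded, so we may assume $T=\log n/(4D+8)\ge2$. By Proposition~\ref{prop:kernel}, the classifier $f$ from step 1 satisfies
\[
\E\bigl[\Risk(f)+\lambda\CE_{p,h}(f;P)\bigr]\le\inf_\F\Obj_P+Ch^{1/p}.
\]
Tilting changes the risk by at most $C|a|$, and $\E|a|\le C\sqrt h$. Now apply Proposition~\ref{prop:tilt} conditionally on the sample.
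\end{proof}

\section{Limits of calibration regularized training}

The rate in Theorem~\ref{thm:upper} is very slow. We now show that a different estimator, penalty or optimizer cannot make it polynomial.

\begin{definition}[Analytic network]\label{def:analytic}
The class $\F$ is an \emph{analytic network with $K$ independent features} if the following hold. First, $\Phi=\{\phi_\vartheta:\vartheta\in\Theta\}$ for a compact semialgebraic set $\Theta$. Second, $(\vartheta,x)\mapsto\phi_\vartheta(x)$ is real-analytic on a neighbourhood of $\Theta\times\mathcal X$. Third, $\nabla_x\phi_\vartheta(x)$ has rank at least $K$ for some $(\vartheta,x)\in\Theta\times\mathcal X$.
\end{definition}

The first two conditions hold for networks of any fixed depth and width with tanh, softplus or GELU activations and weights in a box. The third says that $K$ of the features can vary independently for one choice of weights.

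\begin{theorem}[Lower bound]\label{thm:lower}
Let $\F$ be an analytic network with $K$ independent features, and put $\varepsilon_n=(\log n)^{-1/\bar p}$. There is an input distribution $\mu$ with bounded density, depending only on $\F$, such that the following holds for all sufficiently large $n$. For every learner there are a law $P$ with marginal $\mu$ and a classifier $f^*\in\F$ with
\[
\CE_p(f^*)=0,\qquad \Risk(f^*)\le\inf_\F\Risk+C\varepsilon_n^2,
\]
such that, with probability at least $1-Cn^{-1/2}$,
\[
\Risk(\hat f)\ge\Risk(f^*)+c\,\varepsilon_n\qquad\text{or}\qquad\CE_p(\hat f)\ge c\,\varepsilon_n .
\]
In particular, the regret is at least $c\,\varepsilon_n$ with this probability.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. We start from a calibrated classifier and add label oscillations that average to zero on each of its level sets. There are about $\log n$ frequencies, and any tilt of the level sets by at least $n^{-10}$ exposes one of them. The finest oscillations carry random signs. As a result, the sample cannot locate the correct level sets to that precision.

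The theorem controls risk and calibration separately. It therefore also applies to risk minimization under a constraint on $\CE_p$, the problem from which \citep{popordanoska} derive \eqref{eq:objective}.

\paragraph{The sample complexity}
Let $n^*(\varepsilon)$ be the least $n$ for which some learner has expected regret at most $\varepsilon$ for all $P\in\mathcal P_M$.

\begin{corollary}\label{cor:sharp}
Let $\F$ be as in Definition~\ref{def:analytic}, with $D'=D\ge K$. Suppose that every $\phi\in\Phi$ is injective and has an invertible Jacobian on $\mathcal X$. If $M$ is sufficiently large, then for all sufficiently small $\varepsilon$,
\begin{align*}
c\,\varepsilon^{-2}&\le\log n^*(\varepsilon)\le C\varepsilon^{-2}&&(p=1),\\
c\,\varepsilon^{-\bar p}&\le\log n^*(\varepsilon)\le C\varepsilon^{-\bar p}\log(1/\varepsilon)&&(p>1).
\end{align*}
\end{corollary}

\begin{proof}
By compactness, the Jacobian determinants are bounded away from zero. All laws with marginal $\mu$ thus belong to $\mathcal P_M$ for large $M$. Solve the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} for $n$. Small $n$ are covered because a learner may discard observations.
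\end{proof}

The corollary includes multinomial logistic regression. It also includes residual networks whose branches are analytic contractions, after scaling the features into the unit ball.

\paragraph{Comparison with post-hoc calibration}
The difficulty comes from the requirement $\hat f\in\F$. The standard analysis of histogram binning gives the following bound, which we prove in Appendix~\ref{app:other} for completeness.

\begin{proposition}\label{prop:posthoc}
There is $\gamma>0$ such that, for every $P$, empirical risk minimization followed by histogram binning yields a classifier $\tilde f$ with
\[
\E\,\Obj_P(\tilde f)\le\inf_\F\Risk+Cn^{-\gamma}\le\inf_\F\Obj_P+Cn^{-\gamma}.
\]
\end{proposition}

\paragraph{Inputs without a density}
Some assumption on the inputs is needed even for convergence under each fixed distribution.

\begin{theorem}\label{thm:impossible}
Let $K=2$ and let $\F$ be any class of logistic models $S(w\cdot x+b)$ on $\R^2$ that contains those with $|w|\le2$ and $b=0$. For every sequence of learners there is a compactly supported $P$ such that, almost surely, the regret is at least $c$ for every $n$. The constant $c>0$ depends only on $\lambda$.
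\end{theorem}

The proof is in Appendix~\ref{app:other}. Its inputs lie in $[-3,3]^2$, so rescaling places the example in the setting of Section~3.

\section{Conclusion}

For analytic networks with invertible features of bounded density, minimizing cross-entropy plus the true $L_1$ canonical calibration error takes $\exp(\Theta(\varepsilon^{-2}))$ samples in the worst case. The lower bound extends to every analytic network with $K$ independent features and to every $p$. A polynomial guarantee for such a network must therefore restrict the distribution further, use a weaker notion of calibration, or allow the output to leave the architecture.

The results have limits. The architecture is fixed as $\varepsilon\to0$, and the constants depend on it. The hard label distributions oscillate rapidly, so the theorems do not predict performance on a particular dataset. The lower bound does not cover ReLU activations, and the learner assumes global optimization. For $p>1$, a factor $\log(1/\varepsilon)$ in the exponent remains open.

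\appendix

\section{Proof of the lower bound}\label{app:lower}

\subsection{An inequality for analytic families}

We use two published facts about subanalytic sets \citep{hironaka,bierstone}. First, a bounded set is subanalytic if it is defined by a first-order formula involving polynomials and analytic functions restricted to compact cubes. Second, the curve selection lemma states that for every point $z$ in the closure of a subanalytic set $\Sigma$, there is a real-analytic arc $\gamma$ on $(-1,1)$ with $\gamma(0)=z$ and $\gamma((0,1))\subset\Sigma$.

\begin{lemma}\label{lem:analytic}
Let $\Theta$ be compact and semialgebraic, and let $Q'\subset Q$ be closed boxes with nonempty interior. Let $G$ be real-analytic near $\Theta\times Q$. Then, uniformly in $\theta\in\Theta$,
\[
\|G(\theta,\cdot)\|_{C^2(Q)}\le C\sup_{Q'}|G(\theta,\cdot)|\le C'\|G(\theta,\cdot)\|_{L^2(Q')}.
\]
\end{lemma}

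\begin{proof}
The set
\[
\Sigma=\bigl\{(\theta,\eta)\in\Theta\times(0,1]:\ \sup_{Q'}|G(\theta,\cdot)|<\eta\,\|G(\theta,\cdot)\|_{C^2(Q)}\bigr\}
\]
is subanalytic. If the first inequality fails, there is an analytic arc $(\theta(v),\eta(v))$ with $\eta(0)=0$ that lies in $\Sigma$ for $v>0$. The function $G(\theta(v),\cdot)$ is nonzero for $v>0$. Its expansion in $v$ thus has the form $v^k(G_k+O(v))$ in $C^2(Q)$, with $G_k$ analytic and not identically zero. By analyticity, $G_k$ does not vanish identically on $Q'$. The ratio of the two norms then has a positive limit, which contradicts $\eta(v)\to0$.

The first inequality bounds the Lipschitz constant of $G(\theta,\cdot)$ by a multiple of its supremum on $Q'$. Hence $|G(\theta,\cdot)|$ is at least half of that supremum on a subset of $Q'$ of measure at least $c$. This gives the second inequality.
\end{proof}

\subsection{Coordinates and test functions}

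Choose $\phi\in\Phi$ and an interior point $x_0$ where $K$ features, say $\phi_1,\dots,\phi_K$, have independent gradients. Put
\[
z^0=\tfrac B2(\phi_1,\dots,\phi_d)(x_0),\qquad
s=\tfrac B2(\phi_1,\dots,\phi_d)(x)-z^0,\qquad
t_1=\phi_K(x)-\phi_K(x_0).
\]
Complete these functions to an analytic chart $(s,t)\in\R^d\times\R^{D-d}$ centred at $x_0$. Let
\[
Q_j=[-j\delta,j\delta]^d\times[-\delta,\delta]^{D-d},
\]
with $\delta>0$ so small that $Q_6$ lies in the range of the chart. Let $\mu$ be the law of $x$ under which $(s,t)$ is uniform on $Q_4$. It has a bounded density.

For $a\in[0,1]$, put $u=s+at_1e_1$. In the coordinates $(u,t)$, the law $\mu$ is uniform on a set that contains $Q_3$ and is contained in $Q_5$. For small $a$, the classifier
\[
f^a=S(z^0+u)
\]
belongs to $\F$. Write any $f\in\F$ in these coordinates as $S(z^0+\zeta(u,t))$, and define
\[
\Delta_a(f)=\|\zeta-u\|_{C^2(Q_5)},\qquad
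\Gamma(u,t)=\zeta(u,t)-\zeta(u,0),\qquad
\tau_a(f)=\max_{\alpha\le d}\,\sup_{Q_5}|\Gamma_\alpha| .
\]
Thus $\tau_a(f)$ measures how much $f$ varies along the level sets of $f^a$. Lemma~\ref{lem:analytic}, with parameter $(\vartheta,W,b,a)$, gives
\begin{equation}\label{eq:bernstein}
\Delta_a(f)\le C\|\zeta-u\|_{L^2(\mu)},\qquad \|\Gamma\|_{C^2(Q_5)}\le C\tau_a(f).
\end{equation}

Fix disjoint closed cubes $\mathcal B_{\alpha,\beta}\subset[-\delta,\delta]^d$ for $\alpha\le d$ and $\beta\in\{1,2,3\}$. For each cube $\mathcal B=\mathcal B_{\alpha,\beta}$, there are $C^\infty$ functions $\chi_1,\dots,\chi_{L_0}$ supported in the interior of $\mathcal B\times[-\delta,\delta]^{D-d}$ such that, for all $f$ and $a$,
\begin{equation}\label{eq:detect}
|\chi_l|\le1,\qquad\int\chi_l(u,t)\,dt=0,\qquad
\max_l\Bigl|\int\chi_l\Gamma_\alpha\,du\,dt\Bigr|\ge c\sup_{Q_5}|\Gamma_\alpha| .
\end{equation}
To see this, apply Lemma~\ref{lem:analytic} with $Q'$ the concentric half of $\mathcal B\times[-\delta,\delta]^{D-d}$. It gives a point of $Q'$ where $|\Gamma_\alpha|\ge c\|\Gamma_\alpha\|_{C^2(Q_5)}$, while $\Gamma_\alpha(u,0)=0$ for all $u$. So we may take the functions $\psi(u-u')[\psi'(t-t')-\psi'(t)]$. Here $\psi$ and $\psi'$ are $[0,1]$-valued smooth bumps of a small fixed radius, and $(u',t')$ runs over a fine finite net of $Q'$. These functions do not depend on $n$. Repeating some of them makes $L_0$ the same for all cubes.

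\subsection{The hard distributions}

Let $J=\lceil7\log_3n\rceil$ and $\varepsilon=J^{-1/\bar p}$, so that $\varepsilon\asymp\varepsilon_n$. A cube of type $\beta$ has the following parameters.
\[
\begin{array}{c|c|c}
\beta&\ell&(N,m)\\\hline
1&\varepsilon^{1/8}&(1,\lceil5\log J\rceil)\\
2&J^{-2}&(1,J)\text{ if }p\le2,\quad(J,1)\text{ if }p>2\\
3&n^{-3}&(1,J)\text{ if }p\le2,\quad(J,1)\text{ if }p>2
\end{array}
\]
For all three types and large $n$,
\begin{equation}\label{eq:parameters}
m^{-1/2}N^{-1/p}\ge\varepsilon,\qquad \ell N\sqrt m\to0 .
\end{equation}

Split the frequencies $R_j=2\pi3^j/\ell$, $1\le j\le Nm$, into $N$ groups of size $m$. For a group $\gamma$, define the Riesz product
\[
F_\gamma(v)=\operatorname{Im}\prod_{j\in\gamma}\bigl(1+\ii\,m^{-1/2}\cos(R_jv)\bigr).
\]
It has period $\ell$, it satisfies $|F_\gamma|\le(1+1/m)^{m/2}\le2$, and it is $3R_{Nm}$-Lipschitz. An integer has at most one expansion $\sum_jc_j3^j$ with $c_j\in\{-1,0,1\}$. Expanding the product therefore gives
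\begin{equation}\label{eq:riesz}
\int_0^\ell F_\gamma(v)\,dv=0,\qquad
\frac1\ell\int_0^\ell F_\gamma(v)e^{-\ii R_jv}\,dv=\frac1{2\sqrt m}\quad(j\in\gamma).
\end{equation}

For the cube $\mathcal B_{\alpha,\beta}$, assign the $L_0N$ pairs $(l,\gamma)$ cyclically to the intervals $I_k=[k\ell,(k+1)\ell)$, $k\in\mathbb Z$. Give each interval a sign $\xi_k$. All signs are $+1$ for types 1 and 2. Each cube of type 3 has its own arbitrary signs. Set
\[
g_{\alpha,\beta}(u,t)=\xi_k\,\chi_l(u,t)\,F_\gamma(u_\alpha)\qquad\text{if $u_\alpha\in I_k$ and $I_k$ is assigned $(l,\gamma)$.}
\]
Let $g=\sum_{\alpha,\beta}g_{\alpha,\beta}$. The supports are disjoint, so $|g|\le2$. Define $P_{a,\xi}$ by $x\sim\mu$ and
\[
\E[y\mid x]=f^a(x)+\kappa\,g(u,t)\,(e_1-e_K).
\]
The constant $\kappa>0$ is small enough for this to be a probability vector. Since $\int g\,dt=0$ and $g$ is supported in $Q_1$, we have $\CE_p(f^a)=0$.

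\begin{lemma}\label{lem:risk}
Under $P_{a,\xi}$, every $f\in\F$ satisfies $\Risk(f)-\Risk(f^a)\ge c\,\Delta_a(f)^2-C\varepsilon^2$.
\end{lemma}

\begin{proof}
The first logit is $\log f_1-\log f_K$. Hence
\[
\Risk(f)-\Risk(f^a)=\E\KL(f^a\|f)-\kappa\int g\,(\zeta_1-u_1)\,d\mu .
\]
The logits are bounded, so the first term is at least $c\|\zeta-u\|_{L^2(\mu)}^2$. By \eqref{eq:bernstein}, it is at least $c\Delta_a(f)^2$.

By compactness, derivatives of $\zeta$ of any fixed order are uniformly bounded. For types 2 and 3, $F_\gamma$ has mean zero on every interval, so the contribution to the second term is $O(\ell)=O(\varepsilon^2)$. For type 1, each smooth, compactly supported function $\chi_l(\zeta_1-u_1)$ is multiplied by a bounded function of $u_\alpha$ with mean zero and period $L_0\ell$. Sixteen integrations by parts bound the contribution by $C\ell^{16}=C\varepsilon^2$.
\end{proof}

\subsection{A tilt exposes an oscillation}

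\begin{lemma}\label{lem:expose}
Fix $C_1>0$ and let $n$ be sufficiently large. If $\Delta_a(f)\le C_1\sqrt\varepsilon$ and $\tau_a(f)\ge n^{-10}$, then $\CE_p(f)\ge c\,\varepsilon$ under $P_{a,\xi}$, for every choice of signs $\xi$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_a(f)$ and $\tau=\tau_a(f)$.

\emph{Choice of a frequency.}
We have $\tau\le2\Delta\le\varepsilon^{1/4}$. Let $\beta$ be the largest type for which $\tau\le\ell^2$, and use its parameters from now on. For $\beta=1,2,3$ respectively, $\tau$ is at least $J^{-4},n^{-6},n^{-10}$, and $R_{Nm}$ is at least $J^5,n^7,n^{10}$. Thus $R_{Nm}\tau\ge1$, while $R_1\tau\le6\pi\ell\to0$. For a small constant $\kappa_1\in(0,1)$ chosen below, some $R=R_j$ therefore satisfies
\[
\kappa_1/3\le R\tau\le\kappa_1 .
\]
Let $\gamma$ be the group containing $j$. Choose $\alpha$ with $\sup_{Q_5}|\Gamma_\alpha|=\tau$ and put $\mathcal B=\mathcal B_{\alpha,\beta}$. By \eqref{eq:detect}, some $\chi=\chi_l$ has $|\int\chi\Gamma_\alpha|\ge c\tau$. Let $E$ be the union of the intervals assigned $(l,\gamma)$, and write $\xi(v)=\xi_k$ for $v\in I_k$. Define
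\[
w_0(u)=\mathbf 1_{\mathcal B}(u)\,\mathbf 1_E(u_\alpha)\,\xi(u_\alpha)\,e^{-\ii Ru_\alpha}.
\]

\emph{A witness that depends only on $f(x)$.}
The map $\bar\zeta(u)=\zeta(u,0)$ is within $\Delta=o(1)$ of the identity in $C^2([-5\delta,5\delta]^d)$. It is therefore injective, its image contains $[-4\delta,4\delta]^d$, and its inverse there is within $C\Delta$ of the identity in $C^2$. Put $w=w_0(\bar\zeta^{-1}(\zeta))$ if $\zeta\in\bar\zeta(\mathcal B)$, and $w=0$ otherwise. Then $w$ is a function of $f(x)$, and it vanishes outside $Q_2$. On $Q_2$,
\[
\bar\zeta^{-1}(\zeta(u,t))=u+G(u,t),\qquad
G=\Bigl(\int_0^1\nabla\bar\zeta^{-1}\bigl(\bar\zeta(u)+v\Gamma\bigr)\,dv\Bigr)\Gamma .
\]
By \eqref{eq:bernstein},
\begin{equation}\label{eq:G}
|G-\Gamma|\le C\Delta\tau,\qquad\|G\|_{C^1(Q_2)}\le C\tau .
\end{equation}
Let $\tilde w=w_0(u)e^{-\ii RG_\alpha}$. We have $w=\tilde w$ unless $u$ is within $C\tau$ of $\partial\mathcal B$ or $u_\alpha$ is within $C\tau$ of $\ell\mathbb Z$. Hence $\mu(w\ne\tilde w)\le C\tau/\ell\le C\ell$. By \eqref{eq:parameters}, also $\mu(w\ne0)\le C/N$. Conditioning on $f(x)$ and applying H\"older's inequality gives
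\begin{equation}\label{eq:holder}
\bigl|\E[w\,(y_1-f_1)]\bigr|\le C\,\CE_p(f)\,N^{1/p-1}.
\end{equation}

\emph{Its correlation with the residual.}
We have
\[
\E[w\,(y_1-f_1)]=\int\tilde w\,(f_1^a-f_1)\,d\mu+\kappa\int\tilde w\,g\,d\mu+O(\ell).
\]
By \eqref{eq:G}, the function $(f_1^a-f_1)e^{-\ii RG_\alpha}$ is $C$-Lipschitz. The factor $e^{-\ii Ru_\alpha}$ has mean zero on every interval. So each full interval contributes $O(\ell^2)$ to the first integral. The at most two intervals cut by $\partial\mathcal B$ contribute $O(\ell)$. The first integral is thus $O(\ell)$.

For the second integral, let $A(u_\alpha)$ be the integral of $\chi e^{-\ii RG_\alpha}$ over all the other variables. This function is $C$-Lipschitz and has bounded support. The signs in $\tilde w$ and $g$ cancel. Using \eqref{eq:riesz}, and then the fact that $E$ consists of every $L_0N$-th interval, we get
\[
\int\tilde w\,g\,du\,dt=\int_EA(v)F_\gamma(v)e^{-\ii Rv}\,dv
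=\frac1{2\sqrt m}\int_EA+O(\ell)
=\frac1{2\sqrt m\,L_0N}\int_\R A+O(\ell).
\]
Since $\int\chi=0$, a Taylor expansion and \eqref{eq:G} give
\[
\int_\R A=\int\chi\,(e^{-\ii RG_\alpha}-1)=-\ii R\int\chi\Gamma_\alpha+O(R\tau\Delta+R^2\tau^2).
\]
Its modulus is at least $c\kappa_1-C\kappa_1\Delta-C\kappa_1^2$. For a small fixed $\kappa_1$ and large $n$, this is bounded below by a positive constant. By \eqref{eq:parameters}, the $O(\ell)$ terms are negligible, so $|\E[w(y_1-f_1)]|\ge c/(N\sqrt m)$. Now \eqref{eq:holder} gives $\CE_p(f)\ge c\,m^{-1/2}N^{-1/p}\ge c\,\varepsilon$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:lower}}

Let $\mathcal A=\{kn^{-19/2}:1\le k\le\sqrt n\}$. For $a\in\mathcal A$, define
\[
\mathcal G_a=\bigl\{f\in\F:\ \Delta_a(f)\le C_1\sqrt\varepsilon,\ \tau_a(f)<n^{-10}\bigr\}.
\]
This set does not depend on $\xi$. Take $C_1$ large. By Lemmas~\ref{lem:risk} and~\ref{lem:expose}, under $P_{a,\xi}$ every $f\notin\mathcal G_a$ has $\Risk(f)\ge\Risk(f^a)+\varepsilon$ or $\CE_p(f)\ge c\varepsilon$. Moreover, $\Risk(f^a)\le\inf_\F\Risk+C\varepsilon^2$. It remains to find $(a,\xi)$ for which $\hat f\in\mathcal G_a$ is unlikely.

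\emph{The sets $\mathcal G_a$ are disjoint.}
Suppose that $f\in\mathcal G_a\cap\mathcal G_{a'}$, and let $z_1(s,t)$ be its first logit in the original chart. Both $z_1(-a\delta e_1,\delta e_1)$ and $z_1(-a'\delta e_1,\delta e_1)$ are within $n^{-10}$ of $z_1(0,0)$. Since $\Delta_a(f)=o(1)$, we have $\partial z_1/\partial s_1\ge1/2$ between these two points. Thus $|a-a'|\le4n^{-10}/\delta$, which forces $a=a'$ for large $n$.

\emph{The sample does not reveal $a$.}
Let $\mathbb Q_a$ be the average of $P_{a,\xi}^{\otimes n}$ over independent uniform signs in the cubes of type 3. Let $\bar P_a$ be the law obtained by deleting the terms of type 3 from $g$. With probability at least $1-Cn^2\cdot n^{-3}$, no two inputs have their coordinates $u_\alpha$ in the same interval of length $n^{-3}$, for any $\alpha$. On this event, each label probability is affine in at most one sign, and no sign is used twice. The labels then have the same conditional law under $\mathbb Q_a$ and $\bar P_a^{\otimes n}$. Hence $\mathrm{TV}(\mathbb Q_a,\bar P_a^{\otimes n})\le C/n$.

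The terms of types 1 and 2 are bounded. Along a line parallel to the first axis, they have at most $CJ^2$ jumps and are $C3^JJ^2$-Lipschitz between jumps. Replacing $0$ by $a\le n^{-9}$ translates them along that axis by at most $a\delta$. Therefore
\[
\mathrm{TV}(\bar P_a,\bar P_0)\le Ca\,3^JJ^2\le Cn^{-2}\log^2n .
\]
Together, these bounds give $\mathrm{TV}(\mathbb Q_a,\bar P_0^{\otimes n})\le Cn^{-1}\log^2n$ for all $a\in\mathcal A$.

By disjointness, there is an $a\in\mathcal A$ for which $\hat f\in\mathcal G_a$ has probability at most $1/\lfloor\sqrt n\rfloor$ under $\bar P_0^{\otimes n}$. This probability is at most $Cn^{-1/2}$ under $\mathbb Q_a$, and hence under $P_{a,\xi}^{\otimes n}$ for some $\xi$. Take $P=P_{a,\xi}$ and $f^*=f^a$. When $\hat f\notin\mathcal G_a$, the regret is at least $\min\{\varepsilon,\lambda c\varepsilon-C\varepsilon^2\}$, which is at least $c\,\varepsilon_n$ for large $n$. \qed

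\section{Additional derivations}\label{app:other}

\subsection{Continuity of the calibration functional}

\begin{lemma}\label{lem:hellinger}
The inequalities \eqref{eq:continuity} hold for every measurable $\Psi$ with values in the probability simplex.
\end{lemma}

\begin{proof}
Write $\pi(z,\cdot)=q(z)\rho(z)$, where $q$ is the density of $z$ and $\rho(z)$ is a probability vector, and likewise for $\pi'$. For $p=1$, we have $\mathcal E(\pi)=\int\|\pi(z,\cdot)-q(z)\Psi(z)\|_1\,dz$. This gives the second inequality.

For any $p$, we have $\mathcal E(\pi)=\|q^{1/p}(\rho-\Psi)\|_{L^p}$. Hence
\[
|\mathcal E(\pi)-\mathcal E(\pi')|\le\Bigl(\int q\,\|\rho-\rho'\|_1^p\Bigr)^{1/p}+2\,\|q^{1/p}-q'^{1/p}\|_p .
\]
Pointwise, $\|\rho-\rho'\|_1\le2|\sqrt\rho-\sqrt{\rho'}|$ and $\sqrt q\,|\sqrt\rho-\sqrt{\rho'}|\le2|\sqrt\pi-\sqrt{\pi'}|$. So $\int q\|\rho-\rho'\|_1^2\le16\Hel^2$. Since $\|\rho-\rho'\|_1\le2$, the first term is at most $C\Hel^{2/\bar p}$.

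For the second term, put $v=\sqrt q$ and $v'=\sqrt{q'}$, so that $\|v-v'\|_2\le\Hel$. If $p\ge2$, use $|v^{2/p}-v'^{2/p}|\le|v-v'|^{2/p}$. If $p<2$, use $|v^{2/p}-v'^{2/p}|\le2|v-v'|(v+v')^{2/p-1}$ and H\"older's inequality. Both cases give $C\Hel^{2/\bar p}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:posthoc}}

Let $f$ minimize the empirical risk on half of the sample, to within $1/n$. By Proposition~\ref{prop:kernel}, its expected excess risk is at most $Cn^{-1/(D+2)}$. Partition its logit range into at most $C\delta^{-d}$ cubes of side $\delta$. Let $\rho$ be the mean label in the bin of $x$. It minimizes the risk among predictors that are constant on bins, so $\Risk(\rho)\le\Risk(f)+C\delta$.

Suppose that a bin contains $N$ observations from the other half, of which $N_k$ have class $k$. In that bin, predict $\tilde f_k=(N_k+1)/(N+K)$. For $X\sim\mathrm{Bin}(N,\theta)$, we have $\E(X+1)^{-1}\le1/((N+1)\theta)$. With Jensen's inequality this gives
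\[
\E[\KL(\rho\|\tilde f)\mid N]\le\log\frac{N+K}{N+1}\le\frac K{N+1}.
\]
Applying the same binomial bound to $N$ and averaging over bins yields $\E\KL(\rho\|\tilde f)\le C\delta^{-d}/n$. This quantity is the expected excess risk of $\tilde f$ over $\rho$. By the inequalities of Jensen and Pinsker, also $\E\CE_p(\tilde f)\le C(\delta^{-d}/n)^{1/\bar p}$. Take $\delta=n^{-1/(2d)}$. \qed

\subsection{Proof of Theorem~\ref{thm:impossible}}

\emph{A thin random set.}
Let $(U_v)$ be independent uniform variables on $[0,1]$, indexed by the finite words $v$ over $\{-1,1\}$. For $\omega\in\{-1,1\}^{\mathbb N}$, put
\[
s(\omega)=\omega_1+\sum_{j\ge1}8^{-j^2}U_{\omega_1\dots\omega_j}.
\]
Almost surely, there is no relation $\sum_{i=1}^kc_is(\omega^i)=0$ with $1\le k\le4$, distinct sequences $\omega^i$, and $c_i\in\{\pm1,\pm2\}$. Indeed, such a relation implies that for all large $j$, the prefixes of length $j$ are distinct and the sum truncated at level $j$ is at most $C8^{-(j+1)^2}$ in modulus. For given distinct prefixes, this has probability at most $C8^{-2j}$, as we see by conditioning on all but one variable of level $j$. There are at most $C2^{4j}$ choices of prefixes and coefficients, and $2^{4j}8^{-2j}\to0$.

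Consequently $s$ is injective, and its range meets each nonzero translate of itself in at most one point.

\emph{The distribution.}
Fix such a family $U$ and a number $a\in[0,1]$. Let $\omega$ be uniform and let $t$ be an independent uniform sign. With $\sig$ the logistic function, define $P_{a,U}$ by
\[
x=(s-at,\ t),\qquad \E[y_1\mid x]=\sig(s)+\omega_1t/10 .
\]
This is well defined because $\omega_1$ is the sign of $s$. The classifier $f^*=S(x_1+ax_2)=S(s)$ belongs to $\F$ and is calibrated. The residual $\omega_1t$ is orthogonal to $1$, $s$ and $t$. Every logistic model $f$ therefore has
\[
\Risk(f)-\Risk(f^*)=\E\KL(f^*\|f)\ge0 .
\]
The logit of $f$ is $w_1s+(w_2-aw_1)t+b$. We distinguish two cases.

If $w_1=0$, then $f$ is independent of $s$. Pinsker's inequality bounds its excess risk below by $2\operatorname{Var}(\sig(s))\ge c$.

Suppose that $w_1\ne0$ and $w_2\ne aw_1$. By the translate property, and because $s$ has no atoms, $f(x)$ determines $(s,t)$ almost surely. Hence $\CE_p(f)\ge\E|\E[y_1\mid x]-f_1|$. The sign of $f_1(s,1)-f_1(s,-1)$ does not depend on $s$. The corresponding difference of the true probabilities is $\omega_1/5$, which has the opposite sign with probability $1/2$. Thus $\CE_p(f)\ge1/20$.

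The regret of $f$ is therefore at least a constant depending only on $\lambda$, unless $w_1\ne0$ and $w_2/w_1=a$.

\emph{The exact slope cannot be found.}
Draw $U$ at random, and independently draw $a$ uniformly from $[0,1]$. Condition on the latent pairs $(\omega^i,t_i)_{i\le n}$, whose sequences are almost surely distinct. Each $s(\omega^i)$ contains a uniform summand that occurs in none of the others. The vector $(s(\omega^i))_{i\le n}$ thus has a density, and so does
\[
\bigl(a,\ s(\omega^1)-at_1,\ \dots,\ s(\omega^n)-at_n\bigr).
\]
Fix the learner's internal randomness. For each of the finitely many label vectors, the event $w_2/w_1=a$ confines this vector to the graph of a measurable function of its last $n$ coordinates. Such a graph has Lebesgue measure zero. By a union bound over $n$ and Fubini's theorem, there is a fixed admissible pair $(a,U)$ for which the event almost surely never occurs. \qed

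\end{document}
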